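# Penalty-Independent Lower Bounds for the Low-rank Augmented Lagrangian Method in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex problem with a dual solution, a large penalty makes the augmented Lagrangian method as fast as desired in outer iterations. We show that this property is lost when the subproblems of a semidefinite program of order $n$ are factorized at rank $p$, as in the method SDPDAL of Wang, Deng, Liu and Wen. This happens even if the solution is unique, of rank one and strictly complementary. We treat trace-constrained problems with a linear smooth part, and multiplier step sizes up to $5/3$.

First, suppose that the subproblems are solved globally, $2\le p\le (n-2)/2$, and a dual condition number is at most $\bar\kappa$, where $\bar\kappa\ge288n$. Under the best penalties, reducing the multiplier error by a factor $\epsilon\le1/9$ takes $\Theta(\bar\kappa^2p^{-1}\log(1/\epsilon))$ outer iterations in the worst case.

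Second, we consider $\ell_1$-regularized sparse PCA in the spiked covariance model with aspect ratio $\gamma$. The spike has strength $\beta$ and $o(\sqrt{n/\log n})$ equal nonzero entries, and the regularization weight is a sufficiently large multiple of $\sqrt{\log n/n}$. With high probability there is a transition at $\beta=\gamma+2\sqrt\gamma$. Below it, no run started from the zero multiplier has KKT residual under $c/\sqrt{\log n}$ until the ranks of its iterates add up to $cn/\log n$, whatever the penalties and the inner solver. With global subproblem solutions and large penalties, this is tight up to logarithmic factors for $p\ge2$, and a single iteration suffices above the threshold. These bounds concern the multipliers and termination, not the accuracy of the primal iterate.

## 1. Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n$. Fix $C\in\mathbb S^n$, a linear map $\mathcal A$ from $\mathbb S^n$ to a Euclidean space $\mathcal Y$, and a closed proper convex function $h$ on $\mathcal Y$. We study the composite semidefinite program (SDP)
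$$
\min_{X\in\mathcal D}\ F(X):=\langle C,X\rangle+h(\mathcal AX),\qquad \mathcal D=\{X\succeq0:\ \operatorname{tr}X=1\}. \tag{1.1}
$$
Linear constraints, entrywise nonnegativity and the $\ell_1$ norm can all be placed in $h$. Thus (1.1) includes the Lovász theta problem and the usual relaxations of clustering and sparse principal component analysis (PCA).

Wang, Deng, Liu and Wen [26] proposed the method SDPDAL for a class of problems containing (1.1). It applies the augmented Lagrangian method (ALM) to $h$, substitutes $X=R^TR$ with $R\in\mathbb R^{p\times n}$, and solves each subproblem on a manifold, which here is the sphere $\|R\|_F=1$. Its stopping test requires a dual slack matrix $S$ to be almost positive semidefinite. The authors observe numerically that $S$ loses its negative eigenvalues. They bound the number of inner iterations, but not the number of outer ones.

Without the factorization, the outer iteration count is governed by the penalty. One might expect the same at rank $p$ once $p$ exceeds the rank of the solution. However, the multiplier is assembled from the primal iterates, and a low-rank solution may have only complicated dual certificates. We quantify the resulting delay, which limits any rate that could be added to the analysis in [26].

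### 1.1. Literature review

Rockafellar [21] identified the convex ALM with the dual proximal point method. Under a growth condition, its linear convergence factor tends to zero as the penalty grows. Cui, Sun and Toh [8] obtain corresponding results for the KKT residuals of composite conic programs.

The factorized ALM is due to Burer and Monteiro [7]. Its theory has concentrated on the landscape of a factorized problem; see [6] for guarantees and [18, 24] for spurious critical points. The obstruction studied here remains when every subproblem is solved globally.

The closest work is by Ding, Lu and Yang [10]. Under regularity assumptions, they prove that the convex subproblem has a low-rank solution when the multiplier is near a strictly complementary dual solution. They also give examples in which a subproblem away from such a point has only a high-rank solution. These statements concern individual subproblems and do not say how long a rank-$p$ run takes.

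Methods such as [14, 16] adapt the rank in order to solve the convex subproblem. Tang and Toh [23] report that primal degeneracy hampers low-rank ALM in practice. We know of no earlier lower bound that ties the outer iteration count to the rank and holds for every penalty sequence.

Several of our tools are classical.

- The rank reduction in section 3.1 is Maurey's sampling argument [20]; see [12] for related tradeoffs between rank and accuracy.
- The example in section 3.3 is inspired by the slow progress of the relaxation method [1, 17] toward a narrow cone, as analyzed by Goffin [11].
- Counting low-rank matrices by Warren's theorem [27] follows [2, 22].
- The sparse PCA relaxation is from [9]. The certificate in Lemma 4.2 is the primal-dual witness of [25]; see also [3].

### 1.2. Our contribution

We determine the worst-case outer complexity with globally solved subproblems. Let $\kappa$ be the norm of a strictly complementary multiplier divided by its eigenvalue margin, scaled by $\|\mathcal A\|$. For a solution of rank $r<p$, unit step sizes and large penalties reduce the multiplier error by a factor $\epsilon$ in $O((1+\kappa^2/(p-r))\log(2/\epsilon))$ iterations (Theorem 3.2).

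We construct a linear SDP with a rank-one solution on which no sequence of penalties and step sizes at most $5/3$ does better, up to a constant. This holds for $2\le p\le(n-2)/2$ and condition number bounds of at least $288n$ (Theorem 3.3 and Corollary 3.4). The construction also rules out superlinear convergence of the multipliers for every $p\le n-3$.

We then show that the delay occurs on standard random instances. For sparse PCA under the spiked model of Assumption 4.1, the solution has rank one with high probability. The numbers of outer iterations needed to reach a tolerance $\eta<c/\sqrt{\log n}$ from the zero multiplier are as follows (Theorems 4.5 and 4.6).

| Spike strength | Rank | Lower bound, any inner solver | Upper bound, global solver and large penalties |
|---|---|---|---|
| $\beta<\gamma+2\sqrt\gamma$ | $2\le p\le n$ | $\Omega\big(n/(p\log n)\big)$ | $O\big((n/p)\log(n/\eta)\big)$ |
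| $\beta>\gamma+2\sqrt\gamma$ | $1\le p\le n$ | – | $1$ |
| any $\beta>0$ | $p=n$ | – | $1$ |

The lower bound allows the penalties, step sizes and iterates to depend on the data in any way. If the rank varies, it becomes a bound on the sum of the ranks.

### 1.3. Notation

For a matrix $A$, the norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, $\|A\|_F$ is the Frobenius norm and $\|A\|_2$ is the spectral norm. A norm without a subscript is Euclidean, or the induced operator norm. For symmetric $A$ we write $A=A_+-A_-$ for the spectral splitting with $A_\pm\succeq0$. The map $\operatorname{clip}_a$ projects each entry onto $[-a,a]$. "With high probability" means with probability tending to one as $n\to\infty$.

### 1.4. Organization

Section 2 states the method and a one-step inequality. Section 3 contains the worst-case bounds, and section 4 treats sparse PCA.

## 2. The augmented Lagrangian method at rank $p$

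### 2.1. Formulation of the dual problem

Let $F^*$ be the optimal value of (1.1), assumed finite, and let $h^*$ be the conjugate of $h$. The dual function is $g(y)=\lambda_{\min}(C+\mathcal A^*y)-h^*(y)$. For $y\in\operatorname{dom}h^*$ put
$$
T(y)=C+\mathcal A^*y-(h^*(y)+F^*)I .
$$
Fenchel's inequality gives
$$
\langle T(y),X\rangle\le F(X)-F^*\quad(X\in\mathcal D),\qquad \lambda_{\min}(T(y))=g(y)-F^*\le0. \tag{2.1}
$$
The multipliers that certify optimality form the closed convex set
$$
\Omega=\{y:g(y)=F^*\}=\{y\in\operatorname{dom}h^*:T(y)\succeq0\}.
$$
We work under strict complementarity.

**Assumption 2.1.** Problem (1.1) has a solution $X^*$ of rank $r<n$, and there is $y^\circ\in\Omega$ with $\ker T(y^\circ)=\operatorname{range}X^*$.

Let $\mu$ be the smallest positive eigenvalue of $T(y^\circ)$, and define
$$
\kappa=\|\mathcal A\|\,\|y^\circ\|/\mu .
$$

### 2.2. The iteration

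Introduce $W=\mathcal AX$ and minimize the augmented Lagrangian over $W$. For a multiplier $y$ and a penalty $\sigma>0$, the result is
$$
\Phi_{\sigma,y}(X)=\max_z\Big\{\langle C+\mathcal A^*z,X\rangle-h^*(z)-\frac1{2\sigma}\|z-y\|^2\Big\}. \tag{2.2}
$$
The maximum is attained at $\hat y(X)=\operatorname{prox}_{\sigma h^*}(y+\sigma\mathcal AX)$. The minimizing $W$ is $\mathcal AX-(\hat y(X)-y)/\sigma$, and $\nabla\Phi_{\sigma,y}(X)=C+\mathcal A^*\hat y(X)$.

Up to the sign of the multiplier, the outer loop of SDPDAL for (1.1) has the following form.

**Algorithm 2.1.** Set $y^0=0$. For $k=0,1,\dots$:

1. Choose a rank $1\le p_k\le n$, a penalty $\sigma_k>0$ and a step size $\alpha_k\in(0,5/3]$.
2. Let an inner solver for $\min\Phi_{\sigma_k,y^k}(R^TR)$ return $R\in\mathbb R^{p_k\times n}$ with $\|R\|_F=1$. Set $X^{k+1}=R^TR$.
3. Set $\hat y^{k+1}=\operatorname{prox}_{\sigma_kh^*}(y^k+\sigma_k\mathcal AX^{k+1})$ and $y^{k+1}=y^k+\alpha_k(\hat y^{k+1}-y^k)$.

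The step size range contains the interval $[1,(1+\sqrt5)/2)$ used in [26]. A *run* may return any $R$ of unit norm in step 2. An *exact run at rank $p$* has $p_k=p$ and always returns a global minimizer. We write $d_k=\operatorname{dist}(y^k,\Omega)$.

### 2.3. The gain of a step

For fixed $\sigma$ and $y$, define the gain $G(X)=\sigma(F^*-\Phi_{\sigma,y}(X))$. For $X\in\mathcal D$, formula (2.2) reads
$$
G(X)=\min_{z\in\operatorname{dom}h^*}\Big\{\tfrac12\|z-y\|^2-\sigma\langle T(z),X\rangle\Big\}. \tag{2.3}
$$
Let $G_p$ be the maximum of $G$ over the matrices in $\mathcal D$ of rank at most $p$.

**Lemma 2.2.** *Suppose that Assumption 2.1 holds.*

1. *$G$ is concave, $\nabla G$ is Lipschitz with constant $\sigma^2\|\mathcal A\|^2$, and $G(X^*)\ge0$.*
2. *For $X\in\mathcal D$ and $z\in\operatorname{dom}h^*$,*
$$
\|\hat y(X)-z\|^2\le\|y-z\|^2-2G(X)-2\sigma\langle T(z),X\rangle. \tag{2.4}
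$$
3. *If $\bar X$ maximizes $G$ over $\mathcal D$ and $\bar y=\hat y(\bar X)$, then*
$$
G_n=\tfrac12\|\bar y-y\|^2+\sigma(F^*-g(\bar y)). \tag{2.5}
$$

*Proof.* Concavity is clear from (2.2). The Lipschitz bound holds because proximal maps are nonexpansive. By (2.1), $\langle T(z),X^*\rangle\le0$ for every $z$, so (2.3) gives $G(X^*)\ge0$.

The function minimized in (2.3) is $1$-strongly convex with minimizer $\hat y(X)$. Its value at $z$ is therefore at least $G(X)+\frac12\|z-\hat y(X)\|^2$, which is (2.4).

Finally, optimality of $\bar X$ means that it minimizes $\langle C+\mathcal A^*\bar y,\cdot\rangle$ over $\mathcal D$. Hence $\langle T(\bar y),\bar X\rangle=\lambda_{\min}(T(\bar y))=g(\bar y)-F^*$. Substitution in (2.3) proves (2.5). ∎

## 3. Worst-case analysis

We first compare a rank-$p$ step with a full-rank step and derive an upper bound. We then show that no choice of penalties improves it.

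### 3.1. Properties of the factorized subproblem

**Proposition 3.1.** *Suppose that Assumption 2.1 holds, $r<p\le n$ and $\|y-y^\circ\|\le\|y^\circ\|$. Then, for every $\sigma>0$,*
$$
G_p\ge\rho\,G_n,\qquad \rho=\Big(1+\frac{4\kappa^2}{p-r}\Big)^{-1}.
$$

*Proof.* Let $\bar X,\bar y$ be as in Lemma 2.2, and let $Q$ be the orthogonal projector onto $\ker X^*$. We have $T(y^\circ)\succeq\mu Q$. Using (2.4) with $z=y^\circ$ and then (2.5), we get
$$
\sigma\mu\operatorname{tr}(Q\bar X)\le\tfrac12\big(\|y-y^\circ\|^2-\|\bar y-y^\circ\|^2\big)\le\|y-y^\circ\|\,\|y-\bar y\|\le\|y^\circ\|\sqrt{2G_n}. \tag{3.1}
$$

For $\theta\in[0,1]$ set $X_\theta=(1-\theta)X^*+\theta\bar X$. By concavity, $G(X_\theta)\ge\theta G_n$. Write $X_\theta=B^TB$ and let $\Pi$ be the orthogonal projector onto the range of $B(I-Q)$. Then
$$
X_\theta=X_1+X_2,\qquad X_1=B^T\Pi B,\qquad X_2=QB^T(I-\Pi)BQ.
$$
Both terms are positive semidefinite. The first has rank at most $r$, and $\tau:=\operatorname{tr}X_2\le\operatorname{tr}(QX_\theta)=\theta\operatorname{tr}(Q\bar X)$.

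The spectral decomposition gives a random unit vector $w$ with $X_2=\tau\,\mathbb E\,ww^T$. Take $q=p-r$ independent copies and put $\tilde X=X_1+\frac\tau q\sum_iw_iw_i^T$. This matrix lies in $\mathcal D$ and has rank at most $p$. Its mean is $X_\theta$, and $\mathbb E\|\tilde X-X_\theta\|_F^2\le\tau^2/q$. The Lipschitz bound and (3.1) yield
$$
G_p\ge\mathbb E\,G(\tilde X)\ge G(X_\theta)-\frac{\sigma^2\|\mathcal A\|^2\tau^2}{2q}\ge(\theta-a\theta^2)G_n,\qquad a=\kappa^2/q.
$$
Choose $\theta=1$ if $a\le1/2$, and $\theta=1/(2a)$ otherwise. In both cases $\theta-a\theta^2\ge1/(1+4a)$. ∎

### 3.2. Upper bound for large penalties

**Theorem 3.2.** *Suppose that Assumption 2.1 holds, and let $0<\epsilon<1$. There is $\bar\sigma$, depending on the problem and on $\epsilon$, such that every exact run at rank $p>r$ with $\alpha_k=1$ and $\sigma_k\ge\bar\sigma$ satisfies $d_K\le\epsilon d_0$ whenever*
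$$
K\ge\Big(1+\frac{4\kappa^2}{p-r}\Big)\log\frac2{\epsilon^2}.
$$
*If $p=n$, then $K=1$ suffices.*

*Proof.* Since $G_p\ge G(X^*)\ge0$, inequality (2.4) shows that the distance from $y^k$ to each point of $\Omega$ is nonincreasing. In particular, $y^k$ stays in the ball $\mathcal B=\{y:\|y-y^\circ\|\le\|y^\circ\|\}$, and we may assume $d_0>0$. Define
$$
e_\sigma(y)=\min_z\big\{\tfrac12\|z-y\|^2+\sigma(F^*-g(z))\big\}.
$$
Apply (2.4) with $z$ the projection of $y^k$ onto $\Omega$. Proposition 3.1 and (2.5) give
$$
d_{k+1}^2\le d_k^2-2\rho\,e_{\sigma_k}(y^k),
$$
where we may take $\rho=1$ if $p=n$.

The function $F^*-g$ is closed, convex and nonnegative, and it vanishes exactly on $\Omega$. Hence $e_\sigma$ is continuous, nondecreasing in $\sigma$, and at most $\frac12\operatorname{dist}(\cdot,\Omega)^2$. For fixed $y$, the minimizers defining $e_\sigma(y)$ are bounded, and their limit points as $\sigma\to\infty$ lie in $\Omega$. So $e_\sigma$ converges pointwise to $\frac12\operatorname{dist}(\cdot,\Omega)^2$. By Dini's theorem the convergence is uniform on $\mathcal B$.

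Choose $\bar\sigma$ so that $2e_{\bar\sigma}\ge\operatorname{dist}(\cdot,\Omega)^2-\epsilon^2d_0^2/2$ on $\mathcal B$. Then
$$
d_{k+1}^2-\tfrac12\epsilon^2d_0^2\le(1-\rho)\big(d_k^2-\tfrac12\epsilon^2d_0^2\big),
$$
and both claims follow. ∎

### 3.3. Lower bound for all penalties

In the next example $\Omega$ has a narrow corner. The direction leading to that corner comes from a primal matrix of rank $n-2$. Every step generated at a smaller rank has only a small component along it.

**Theorem 3.3.** *Let $1\le p\le n-3$, $N=n-2$, $\zeta=1-p/N$ and $\bar\kappa\ge144N/\zeta$. There is a linear SDP of the form (1.1) with the following properties. It has $\mathcal A\mathcal A^*=\mathrm{Id}$, a positive definite feasible point, and a unique solution, which is of rank one. It satisfies Assumption 2.1 with $\kappa\le\bar\kappa$. Every exact run at rank $p$, with any $\sigma_k>0$ and $\alpha_k\in(0,5/3]$, satisfies*
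$$
\frac{d_k}{d_0}\ge\frac13\exp\Big(-\frac{256\,pk}{\zeta\bar\kappa^2}\Big),\qquad
\frac{F^*-g(y^k)}{F^*-g(y^0)}\ge\frac12\exp\Big(-\frac{256\,pk}{\zeta\bar\kappa^2}\Big)\qquad(k\ge0). \tag{3.2}
$$

*Proof.* **The instance.** Put $\nu=3N/\bar\kappa$, so that $\nu\le\zeta/48$. Let $X_N$ be the trailing $N\times N$ block of $X$. In $\mathbb R\times\mathbb S^N$, let $\mathcal Y$ be the orthogonal complement of $(\nu,I_N)$, and let $\Pi$ be the orthogonal projector onto $\mathcal Y$. Define
$$
\mathcal AX=\Pi(X_{22},X_N),\qquad C=\operatorname{Diag}\big(0,\,2,\,-\tfrac\nu NI_N\big),
$$
and let $h$ be the indicator function of $\{0\}$. Then $\mathcal A\mathcal A^*=\mathrm{Id}$ and $h^*=0$.

Feasibility means that $(X_{22},X_N)=t(\nu,I_N)$ for some $t\ge0$, and the objective is then $\nu t$. A small $t>0$ gives a positive definite diagonal feasible point. The unique solution is $X^*=e_1e_1^T$, and $F^*=0$.

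We represent a multiplier $y$ by
$$
M=(1+\xi,H):=\big(2,-\tfrac\nu NI_N\big)+y.
$$
The condition $y\in\mathcal Y$ becomes $\operatorname{tr}H=-\nu\xi$, and $T(y)=\operatorname{Diag}(0,1+\xi,H)$. Thus $\xi\le0$ on $\Omega$, and $M^*=(1,0)$ represents a point of $\Omega$.

Let $y^\circ$ correspond to $M=\mu(1,I_N)$ with $\mu=\nu/(N+\nu)$. It satisfies Assumption 2.1. Moreover,
$$
\|y^\circ\|^2=(2-\mu)^2+N(\mu+\nu/N)^2\le5,
$$
so $\kappa\le3N/\nu=\bar\kappa$.

**One step.** In terms of $D=(a,B)=\sigma(X_{22},X_N)$, the gain and the update are
$$
G=-\langle M,D\rangle-\tfrac12\|\Pi D\|^2,\qquad M^+=M+\alpha\Pi D.
$$
The first two columns of $R$ enter only through their lengths. Hence $D$ ranges over all pairs with
$$
a\ge0,\qquad B\succeq0,\qquad\operatorname{rank}B\le p,\qquad a+\operatorname{tr}B\le\sigma. \tag{3.3}
$$
Assume $\xi>0$ and let $D$ maximize the gain. Set
$$
\delta=\|\Pi D\|,\qquad\tau=\operatorname{tr}B,\qquad\Gamma=-\langle M,D\rangle,\qquad\omega=\frac\nu N\sqrt{p/\zeta}\le\frac1{48}.
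$$
Since $B$ has rank at most $p$,
$$
\delta^2\ge\min_t\|B-tI_N\|_F^2=\|B\|_F^2-\tau^2/N\ge\zeta\tau^2/p. \tag{3.4}
$$
The first component of $\Pi D$ is $a-\nu(\nu a+\tau)/(N+\nu^2)\ge-\nu\tau/N$. Together with (3.4), this gives
$$
\xi-\xi^+\le\alpha\nu\tau/N\le\alpha\omega\delta. \tag{3.5}
$$

Optimality of $D$ implies two lower bounds:
$$
\Gamma\ge\delta^2,\qquad\Gamma\ge\frac{\zeta\tau\|H\|_F}{2N}. \tag{3.6}
$$
The first holds because $\theta D$ satisfies (3.3) for $0\le\theta\le1$, so the derivative of $\theta\Gamma-\theta^2\delta^2/2$ at $\theta=1$ is nonnegative.

For the second, $\operatorname{tr}H<0$ gives $\|H\|_F\le2\operatorname{tr}H_-$. Let $V$ project onto eigenvectors for the $p$ most negative eigenvalues of $H$, or for all negative eigenvalues if there are fewer than $p$. Then $-\langle H,V\rangle\ge\frac pN\operatorname{tr}H_-$. The pair $(0,\frac{\zeta\tau}pV)$ satisfies (3.3). Comparing its gain with that of $D$ and using (3.4), we obtain
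$$
\Gamma-\frac{\delta^2}2\ge\frac{\zeta\tau\|H\|_F}{2N}-\frac{\zeta^2\tau^2}{2p}\ge\frac{\zeta\tau\|H\|_F}{2N}-\frac{\delta^2}2 .
$$
This proves (3.6).

Let $E=\|M-M^*\|^2=\xi^2+\|H\|_F^2$. Since $M-M^*\in\mathcal Y$, we have
$$
\langle M-M^*,\Pi D\rangle=\langle M-M^*,D\rangle=-\Gamma-a\le-\Gamma .
$$
In particular $\delta^2\le\Gamma\le\sqrt E\,\delta$. It follows that
$$
\delta\le\sqrt E,\qquad E^+\le E-2\alpha\Gamma+\alpha^2\delta^2\le E-\alpha\Gamma/3. \tag{3.7}
$$

**An invariant cone.** We claim that each step preserves the conditions
$$
\xi>0,\qquad\|H\|_F\le\xi. \tag{3.8}
$$
They hold at $y^0=0$, where $\xi=1$ and $\|H\|_F=\nu/\sqrt N$.

Under (3.8) we have $\delta\le\sqrt2\,\xi$, so (3.5) gives $\xi^+>0$. Put $\Lambda=\|H\|_F^2-\xi^2=E-2\xi^2$. Since $\xi^2-(\xi^+)^2\le2\xi(\xi-\xi^+)$, inequalities (3.5) and (3.7) imply
$$
\Lambda^+\le\Lambda+\alpha\big(4\xi\nu\tau/N-\Gamma/3\big).
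$$
If $\|H\|_F\ge\xi/2$, then (3.6) gives $\Gamma/3\ge\zeta\tau\xi/(12N)\ge4\xi\nu\tau/N$. Hence $\Lambda^+\le\Lambda\le0$. If $\|H\|_F<\xi/2$, then
$$
\Lambda^+\le-\tfrac34\xi^2+\alpha\big(4\xi\omega\delta-\delta^2/3\big)\le-\tfrac34\xi^2+20\omega^2\xi^2<0.
$$
This proves the claim.

**The rate.** By (3.6), (3.7) and (3.8), for every $k$,
$$
\sum_{i\ge k}\alpha_i^2\delta_i^2\le\frac53\sum_{i\ge k}\alpha_i\Gamma_i\le5E_k\le10\xi_k^2 .
$$
Summing (3.5) and applying the Cauchy–Schwarz inequality gives $\xi_k-\xi_{k+j}\le\omega\sqrt{10j}\,\xi_k$. Therefore $\xi_{k+j}\ge\xi_k/2$ for all $j\le j_0:=\lfloor1/(40\omega^2)\rfloor$.

Since $\omega\le1/48$, we have $j_0\ge1/(41\omega^2)$. Using $\omega^2=9p/(\zeta\bar\kappa^2)$, we conclude that
$$
\xi_k\ge2^{-\lceil k/j_0\rceil}\xi_0\ge\frac{\xi_0}2\exp\Big(-\frac{256\,pk}{\zeta\bar\kappa^2}\Big).
$$
The first bound in (3.2) follows from $d_k\ge\xi_k$ and $d_0\le\sqrt2\,\xi_0$. The second follows from $F^*-g(y^k)=-\lambda_{\min}(H_k)\ge\nu\xi_k/N$, which is an equality at $k=0$. ∎

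The two theorems together determine the complexity.

**Corollary 3.4.** *Let $2\le p\le(n-2)/2$, $\bar\kappa\ge288n$ and $0<\epsilon\le1/9$. Consider the problems (1.1) that satisfy Assumption 2.1 with $r=1$ and $\kappa\le\bar\kappa$. With the best penalties and step sizes in $(0,5/3]$ for each problem, the worst-case number of iterations that an exact run at rank $p$ needs to achieve $d_K\le\epsilon d_0$ is*
$$
\Theta\Big(\frac{\bar\kappa^2}p\log\frac1\epsilon\Big).
$$

*Proof.* Theorem 3.2 gives the upper bound. Since $\zeta\ge1/2$, Theorem 3.3 applies and gives $K\ge\frac{\bar\kappa^2}{512p}\log\frac1{3\epsilon}\ge\frac{\bar\kappa^2}{1024p}\log\frac1\epsilon$. ∎

**Remark 3.5.** The bound on $d_k/d_0$ holds for every initial multiplier in the cone (3.8). This cone has nonempty interior and comes arbitrarily close to $\Omega$, so a small initial error does not restore fast convergence. There is no conflict with the local theory of [10]. The only point of $\Omega$ in the closure of the cone is $M^*$, which is not strictly complementary.

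## 4. Sparse PCA with $\ell_1$ regularization

We turn to one of the test problems of [26]:
$$
\min_{X\in\mathcal D}\ F(X)=-\langle L,X\rangle+\lambda\|X\|_1. \tag{4.1}
$$
Here $\mathcal A$ is the identity and $h^*$ is the indicator function of $\{\|Y\|_\infty\le\lambda\}$. The multiplier update is
$$
\hat Y^{k+1}=\operatorname{clip}_\lambda(Y^k+\sigma_kX^{k+1}),\qquad Y^{k+1}=(1-\alpha_k)Y^k+\alpha_k\hat Y^{k+1}. \tag{4.2}
$$
After a step from $Y$ with iterate $X$, set
$$
W=X-(\hat Y-Y)/\sigma,\qquad u=\langle\hat Y-L,X\rangle,\qquad S=\hat Y-L-uI.
$$
The residuals of [26] that do not vanish identically, evaluated with $\hat Y$, are
$$
\eta_Z=\frac{\|X-W\|_F}{1+\|X\|_F},\qquad\eta_g=\frac{F(X)-u}{1+|F(X)|+|u|},\qquad\eta_{K^*}=\frac{\|S_-\|_F}{1+\|S\|_F}.
$$
The method *stops at tolerance $\eta$* when all three are less than $\eta$.

### 4.1. The spiked covariance model

**Assumption 4.1.** The constants $\beta>0$, $\gamma>0$ and $\ell\ge8(1+\beta)$ are fixed.

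- **A:** $L$ is the average of $aa^T$ over $m$ independent samples $a\sim\mathcal N(0,\Sigma)$, where $\Sigma=I+\beta vv^T$ and $n/m\to\gamma$.
- **B:** $v=\mathbf 1_J/\sqrt s$ for a set $J$ of size $s=o(\sqrt{n/\log n})$, and $\lambda=\ell\sqrt{(\log n)/m}$.

Note that $\lambda s\to0$. Constants in this section may depend on $\beta,\gamma,\ell$. We use four known results.

**(a)** For $x>0$, $\ \mathbb P\big(|\chi_m^2/m-1|\ge2\sqrt{x/m}+2x/m\big)\le2e^{-x}$ [13].

**(b)** Let $\Xi$ be an $n'\times m$ standard Gaussian matrix with $n'/m\to\gamma$. In probability, the spectral distribution of $\Xi\Xi^T/m$ converges to the Marchenko–Pastur law, and the largest eigenvalue converges to the right endpoint $(1+\sqrt\gamma)^2$ of its support [4].

**(c)** If $f$ is $b$-Lipschitz in the Frobenius norm and $x>0$, then $\mathbb P(f(\Xi)\le\mathbb Ef(\Xi)-x)\le e^{-x^2/(2b^2)}$ [5].

**(d)** For $M\ge d\ge2$, any $M$ real polynomials of degree at most two in $d$ variables have at most $(100M/d)^d$ sign patterns in $\{-,0,+\}^M$ [15, Theorem 6.2.1].

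The first lemma shows that these instances meet the low-rank hypothesis of [26].

**Lemma 4.2.** *Under Assumption 4.1, the following hold with high probability.*

1. *$\|L-\Sigma\|_\infty\le\lambda/2$ and $\|L\|_2=O(1)$.*
2. *Problem (4.1) has a unique solution $xx^T$. The vector $x$ is positive on $J$ and zero elsewhere, and $x_J$ is the leading unit eigenvector of $B=L_{JJ}-\lambda\mathbf 1\mathbf 1^T$.*
3. *$t^*:=-F^*=\lambda_{\max}(B)=1+\beta+o(1)$ and $\|x-v\|=o(1)$.*
4. *Assumption 2.1 holds with $r=1$ and $\kappa^2=O(n)$.*

*Proof.* Write $a_ia_j=\frac14((a_i+a_j)^2-(a_i-a_j)^2)$. The variances of $a_i+a_j$ and $a_i-a_j$ add up to at most $4(1+\beta)$. Fact (a) with parameter $3\log n$ and a union bound give
$$
\|L-\Sigma\|_\infty\le4(1+\beta)\sqrt{(\log n)/m}\le\lambda/2.
$$
Fact (b) gives $\|L\|_2=O(1)$.

Every entry of $B-I$ is within $3\lambda/2$ of $\beta/s$, and is therefore positive for large $n$. By the Perron–Frobenius theorem, $B$ has a positive leading unit eigenvector. Extend it by zeros to obtain $x$. Since $\|B-I-\beta v_Jv_J^T\|_2\le3\lambda s/2\to0$, the top eigenvalue of $B$ is $1+\beta+o(1)$, its other eigenvalues are $1+o(1)$, and $\|x-v\|=o(1)$.

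Let $Y^\circ$ equal $\lambda$ on $J\times J$ and $L-\Sigma$ elsewhere. Then
$$
\|Y^\circ\|_\infty\le\lambda,\qquad L-Y^\circ=B\oplus I,\qquad F(xx^T)=-\lambda_{\max}(B)=g(Y^\circ).
$$
Thus $xx^T$ is optimal and $Y^\circ\in\Omega$. The kernel of $T(Y^\circ)$ is spanned by $x$, and $\mu=\beta+o(1)$. Uniqueness follows from (2.1). Finally, $\|Y^\circ\|_F^2\le\lambda^2s^2+n\|L-\Sigma\|_2^2=O(n)$. ∎

### 4.2. Lower bound for every inner solver

Clipping can turn a matrix of low rank into one of full rank, so a rank count does not control $Y^k$. Instead, we count the multipliers that can be reached, up to a small error. The count must be uniform over unbounded penalties.

**Lemma 4.3.** *Let $n$ be sufficiently large and $1\le P\le n$. There is a set $\mathcal Z\subset\mathbb S^n$, depending only on $n,\lambda,P$, with the following properties. It has at most $n^{5nP}$ elements, each with entries bounded by $5\lambda$ in absolute value. For every run with $p_0+\dots+p_{K-1}\le P$, both $Y^K$ and $\hat Y^K$ are within Frobenius distance $8\lambda$ of $\mathcal Z$.*

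*Proof.* It suffices to treat $Y^K$, since $\hat Y^K$ is obtained by changing the last step size to $1$.

For $0\le\alpha\le5/3$ we have $5|1-\alpha|+\alpha\le5$. Hence $\|Y^k\|_\infty\le5\lambda$ by induction. Consequently, (4.2) is unchanged if $\sigma_kX^{k+1}$ is replaced with $D^k=\operatorname{clip}_{6\lambda}(\sigma_kX^{k+1})$.

On this range the scalar map
$$
(y,d,\alpha)\mapsto(1-\alpha)y+\alpha\operatorname{clip}_\lambda(y+d)
$$
is $1$-Lipschitz in $y$, $2$-Lipschitz in $d$ and $6\lambda$-Lipschitz in $\alpha$. Round each entry of $D^k$ down to a multiple of $\lambda/n^2$, and round $\alpha_k$ down to a multiple of $1/n^2$. Each step then adds at most $8\lambda/n^2$ to the entrywise error. Since $K\le P\le n$, the final Frobenius error is at most $8\lambda$. Let $\mathcal Z$ consist of the outputs of all these rounded recursions.

To count them, let $r_1,\dots,r_n\in\mathbb R^{p_k}$ be the columns of $\sqrt{\sigma_k}R$. The rounded $D^k$ is determined by the signs of the polynomials
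$$
\langle r_i,r_j\rangle-q\lambda/n^2,\qquad1\le i,j\le n,\quad q\in\mathbb Z,\quad|q|\le6n^2.
$$
There are at most $13n^4$ of them, in $np_k$ variables. By (d), the rounded $D^k$ takes at most $(1300n^3)^{np_k}$ values. The rounded $\alpha_k$ takes at most $2n^2$ values. For large $n$, step $k$ therefore has at most $n^{4np_k}$ possibilities. There are at most $2^P$ rank sequences, so $|\mathcal Z|\le2^Pn^{4nP}\le n^{5nP}$. ∎

A single multiplier chosen without seeing the data almost never lowers the edge of the noise spectrum. The probability is small enough to cover all of $\mathcal Z$.

**Proposition 4.4.** *Suppose that Assumption 4.1 holds, and fix $t<(1+\sqrt\gamma)^2$. There are $c_0,c_1>0$, which may depend on $t$, such that the following holds with high probability. For every run and every $K\ge1$ with $p_0+\dots+p_{K-1}\le c_1n/\log n$,*
$$
\|(L-Y-tI)_+\|_F\ge c_0\sqrt n\qquad\text{for }Y\in\{Y^K,\hat Y^K\}.
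$$

*Proof.* Put $\varphi(A)=\|(A-tI)_+\|_F$. This is the distance from $A-tI$ to the negative semidefinite cone. Hence $\varphi$ is convex, $1$-Lipschitz and orthogonally invariant, and it does not increase on passing to a principal submatrix.

A prime will denote the principal submatrix indexed by the complement of $J$, of order $n'=n-s$. We have $L'=\Xi\Xi^T/m$ with $\Xi$ standard Gaussian. Let $b=2+\sqrt\gamma$, let $\tilde\Xi$ be the Frobenius projection of $\Xi$ onto $\{A:\|A\|_2\le b\sqrt m\}$, and set $\tilde L=\tilde\Xi\tilde\Xi^T/m$.

The map $\Xi\mapsto\tilde L$ is $(2b/\sqrt m)$-Lipschitz, and the law of $\tilde L$ is orthogonally invariant. By (b), $\tilde L=L'$ with high probability. The limiting spectral law has positive mass above $t$, so there is $c_0>0$ with $\mathbb E\varphi(\tilde L)\ge4c_0\sqrt n$ for large $n$.

Fix $Z\in\mathbb S^n$ with $\|Z\|_\infty\le5\lambda$, and let $O$ be an independent Haar orthogonal matrix of order $n'$. Invariance and Jensen's inequality give
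$$
\mathbb E\varphi(\tilde L-Z')=\mathbb E\varphi(\tilde L-O^TZ'O)\ge\mathbb E\varphi\Big(\tilde L-\frac{\operatorname{tr}Z'}{n'}I\Big)\ge(4c_0-5\lambda)\sqrt n\ge3c_0\sqrt n
$$
for large $n$. By (c),
$$
\mathbb P\big(\varphi(\tilde L-Z')\le2c_0\sqrt n\big)\le\exp\Big(-\frac{c_0^2nm}{8b^2}\Big).
$$

Take $\mathcal Z$ from Lemma 4.3 with $P=\lfloor c_1n/\log n\rfloor$. It has at most $e^{5c_1n^2}$ elements. If $c_1$ is small enough, a union bound shows that with high probability $\varphi(L'-Z')\ge2c_0\sqrt n$ for every $Z\in\mathcal Z$. Each $Y$ in the statement then satisfies
$$
\varphi(L-Y)\ge\varphi(L'-Y')\ge2c_0\sqrt n-8\lambda\ge c_0\sqrt n. \qquad\blacksquare
$$

The optimal value lies below the noise edge when $1+\beta<(1+\sqrt\gamma)^2$. This is the source of the threshold.

**Theorem 4.5.** *Suppose that Assumption 4.1 holds and $\beta<\gamma+2\sqrt\gamma$. There is $c>0$ such that, with high probability, the following holds simultaneously for all runs of Algorithm 2.1 on (4.1). If $K\ge1$ and*
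$$
p_0+\dots+p_{K-1}\le\frac{cn}{\log n},
$$
*then $F^*-g(Y^K)\ge c$, and the residuals at iteration $K$ satisfy*
$$
\max\{\eta_g,\eta_{K^*}\}\ge\frac c{\sqrt{\log n}} .
$$
*In particular, a run at rank $p$ needs more than $cn/(p\log n)$ iterations to stop at a tolerance $\eta\le c/\sqrt{\log n}$.*

*Proof.* Fix $t$ with $1+\beta<t<(1+\sqrt\gamma)^2$, and work on the events of Lemma 4.2 and Proposition 4.4. The difference $t-t^*$ is bounded below by a positive constant. Since $\lambda_{\max}(L-Y^K)>t$, we have $F^*-g(Y^K)>t-t^*$.

For the residuals, first suppose that $u<-t$. If $F(X)\ge0$, then $\eta_g\ge1/2$ because $t>1$. Otherwise $-t^*\le F(X)<0$, and
$$
\eta_g\ge\frac{|u|-t^*}{1+t^*+|u|}\ge\frac{t-t^*}{1+t^*+t}.
$$

Now suppose that $u\ge-t$. Then $S\preceq S_0:=tI-L+\hat Y^K$. Monotonicity of eigenvalues gives
$$
\|S_-\|_F\ge\|(S_0)_-\|_F\ge c_0\sqrt n,\qquad\|S_+\|_F\le\|S_0\|_F\le O(\sqrt n)+\lambda n=O(\sqrt{n\log n}).
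$$
Therefore
$$
\eta_{K^*}\ge\frac{\|S_-\|_F}{1+\|S_+\|_F+\|S_-\|_F}\ge\frac c{\sqrt{\log n}}
$$
for a sufficiently small constant $c\le c_1$. ∎

### 4.3. Upper bounds and sharpness of the threshold

**Theorem 4.6.** *Suppose that Assumption 4.1 holds. There is a constant $c_2$ such that the following holds with high probability. For every $0<\eta<1$ there is $\bar\sigma$, depending on the instance and on $\eta$, such that every exact run at rank $p$ with $\alpha_k=1$ and $\sigma_k\ge\bar\sigma$ stops at tolerance $\eta$*

1. *within $c_2(n/p)\log(n/\eta)$ iterations if $2\le p\le n$;*
2. *after one iteration if $p=n$;*
3. *after one iteration if $\beta>\gamma+2\sqrt\gamma$ and $1\le p\le n$.*

*Proof.* Fix an instance as in Lemma 4.2. In this proof the constants in $O(1/\sigma)$ may depend on the instance, but not on the iteration.

**Reduction to the multiplier error.** Consider a step from $Y$ to $\hat Y$. Both have entries bounded by $\lambda$, so $\|X-W\|_F=O(1/\sigma)$. Since $\hat Y$ is a subgradient of $\lambda\|\cdot\|_1$ at $W$, we have $\lambda\|W\|_1=\langle\hat Y,W\rangle$. Thus
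$$
0\le F(X)-u=\lambda\|X\|_1-\langle\hat Y,X\rangle\le2\lambda\|X-W\|_1 .
$$
Hence $\eta_Z$ and $\eta_g$ are $O(1/\sigma)$.

Next, $S=T(\hat Y)-\langle T(\hat Y),X\rangle I$. By (2.3) and $G(X)\ge0$, we have $\langle T(\hat Y),X\rangle\le\|\hat Y-Y\|_F^2/(2\sigma)$. It follows that
$$
\eta_{K^*}\le\|T(\hat Y)_-\|_F+O(1/\sigma)\le\operatorname{dist}(\hat Y,\Omega)+O(1/\sigma).
$$
For large penalties, the method therefore stops once $d_K\le\eta/2$.

**Parts 1 and 2.** We have $\kappa^2=O(n)$ and $d_0\le\|Y^\circ\|_F\le n$ for large $n$. Apply Theorem 3.2 with $r=1$ and $\epsilon=\eta/(2n)$.

**Part 3.** Let $w$ agree with $Lx$ outside $J$ and vanish on $J$. Define
$$
Y^\dagger=\lambda\mathbf 1_J\mathbf 1_J^T+wx^T+xw^T .
$$
We first show that $Y^\dagger\in\Omega$.

We have $\|w\|_\infty\le\frac\lambda2\|x\|_1$ and $\|x\|_1^2\le s$. The eigenvector equation for $B$ gives $(t^*-1)\|x\|_\infty\le(\beta/s+3\lambda/2)\|x\|_1$. Hence $\|wx^T\|_\infty\le(1/2+o(1))\lambda$. The three terms of $Y^\dagger$ have disjoint supports, so $\|Y^\dagger\|_\infty\le\lambda$.

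The matrix $T(Y^\dagger)=t^*I-L+Y^\dagger$ annihilates $x$. On the rows in $J$ this is the eigenvector equation, and on the other rows it is the definition of $w$. For a unit vector $z\perp x$,
$$
z^TT(Y^\dagger)z=t^*-z^TLz+\lambda(\mathbf 1_J^Tz)^2\ge t^*-z^TLz .
$$
The samples projected onto $v^\perp$ are standard Gaussian. By (b), the compression of $L$ to $v^\perp$ has norm $(1+\sqrt\gamma)^2+o(1)$ with high probability. The same holds for $x^\perp$, because $\|x-v\|=o(1)$ and $\|L\|_2=O(1)$. Since $1+\beta>(1+\sqrt\gamma)^2$, we obtain $T(Y^\dagger)\succeq0$.

Now test the first subproblem, in which $Y=0$, with the rank-one matrix
$$
X_\sigma=\frac{(x+w/\sigma)(x+w/\sigma)^T}{1+\|w\|^2/\sigma^2}\in\mathcal D,\qquad\sigma X_\sigma=\sigma xx^T+wx^T+xw^T+O(1/\sigma).
$$
For large $\sigma$, the matrix $Y_\sigma=\operatorname{clip}_\lambda(\sigma X_\sigma)$ equals $Y^\dagger$ on $J\times J$ and differs from it by $O(1/\sigma)$ elsewhere. Outside $J\times J$ the entries of $\sigma X_\sigma$ are bounded. Since $T(Y^\dagger)x=0$,
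$$
\sigma\langle T(Y_\sigma),X_\sigma\rangle=\langle T(Y^\dagger),\sigma X_\sigma\rangle+\langle Y_\sigma-Y^\dagger,\sigma X_\sigma\rangle=O(1/\sigma).
$$
By (2.3), $G_p\ge G(X_\sigma)=\frac12\|Y^\dagger\|_F^2+O(1/\sigma)$. Finally, (2.4) with $z=Y^\dagger$ yields
$$
d_1^2\le\|Y^1-Y^\dagger\|_F^2\le\|Y^\dagger\|_F^2-2G_p\le O(1/\sigma).
$$
Thus $d_1\le\eta/2$ for large $\sigma$. ∎

**Remark 4.7.** Ordinary PCA begins to correlate with $v$ at $\beta=\sqrt\gamma$ [19]. The slow regime extends well past that point: for $\gamma=1$ it is $\beta<3$. If each $X^{k+1}=R^TR$ is formed by classical dense multiplication, step $k$ costs on the order of $n^2p_k$ operations. Under Theorem 4.5 these products alone cost $\Omega(n^3/\log n)$ before termination, whichever ranks are used. This is within a logarithmic factor of a dense eigendecomposition.

**Remark 4.8.** Theorem 4.5 uses the initialization $Y^0=0$ prescribed in [26]. Its proof also covers any symmetric $Y^0$ that is independent of the data and satisfies $\|Y^0\|_\infty\le\lambda$. It does not cover initializations computed from $L$. Indeed, $\operatorname{clip}_\lambda(L-I)$ already agrees with the certificate $Y^\circ$ outside $J\times J$, which suggests it as a starting multiplier for this model.

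## 5. Conclusions

A low-rank solution does not guarantee that the factorized ALM inherits the outer convergence of the convex ALM. With globally solved subproblems, and in the parameter range of Corollary 3.4, the worst-case multiplier complexity is $\Theta(\bar\kappa^2p^{-1}\log(1/\epsilon))$ even under the best penalties.

For sparse PCA under Assumption 4.1 with the zero initial multiplier, the behavior changes at $\beta=\gamma+2\sqrt\gamma$. Above this value, one exact step with a large penalty suffices. Below it, every inner solver needs total rank $\Omega(n/\log n)$ to stop at a small tolerance. Avoiding that cost requires a change in how the multiplier is initialized or updated, or in how optimality is certified.

We have not removed the logarithmic gap between Theorems 4.5 and 4.6. Our upper bounds also assume global subproblem solutions and give no estimate of the inner cost.

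## References

[1] S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954).

[2] N. Alon, P. Frankl, and V. Rödl, *Geometrical realization of set systems and probabilistic communication complexity*, FOCS, 1985.

[3] A. A. Amini and M. J. Wainwright, *High-dimensional analysis of semidefinite relaxations for sparse principal components*, Ann. Statist., 37 (2009).

[4] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] N. Boumal, V. Voroninski, and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math., 73 (2020).

[7] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program., 95 (2003).

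[8] Y. Cui, D. Sun, and K.-C. Toh, *On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming*, Math. Program., 178 (2019).

[9] A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, *A direct formulation for sparse PCA using semidefinite programming*, SIAM Rev., 49 (2007).

[10] L. Ding, H. Lu, and J. Yang, *New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming*, arXiv:2505.15775, 2025.

[11] J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., 5 (1980).

[12] M. Jaggi, *Convex optimization without projection steps*, arXiv:1108.1170, 2011.

[13] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 28 (2000).

[14] H. Li, H. Liu, D. Ge, and Y. Ye, *A curvature-aware rank-adaptive distributed augmented-Lagrangian solver for large-scale SDPs*, arXiv:2607.17933, 2026.

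[15] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[16] R. D. C. Monteiro, A. Sujanani, and D. Cifuentes, *A low-rank augmented Lagrangian method for large-scale semidefinite programming based on a hybrid convex-nonconvex approach*, preprint, 2024.

[17] T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954).

[18] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan, *The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound*, arXiv:2211.12389, 2022.

[19] D. Paul, *Asymptotics of sample eigenstructure for a large dimensional spiked covariance model*, Statist. Sinica, 17 (2007).

[20] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[21] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976).

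[22] N. Srebro, N. Alon, and T. Jaakkola, *Generalization error bounds for collaborative prediction with low-rank matrices*, NIPS, 2004.

[23] T. Tang and K.-C. Toh, *A preconditioned augmented Lagrangian method for solving semidefinite programming problems*, arXiv:2605.17089, 2026.

[24] I. Waldspurger and A. Waters, *Rank optimality for the Burer–Monteiro factorization*, SIAM J. Optim., 30 (2020).

[25] T. Wang, Q. Berthet, and R. J. Samworth, *Statistical and computational trade-offs in estimation of sparse principal components*, Ann. Statist., 44 (2016).

[26] Y. Wang, K. Deng, H. Liu, and Z. Wen, *A decomposition augmented Lagrangian method for low-rank semidefinite programming*, arXiv:2109.11707, 2021.

[27] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc., 133 (1968).
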